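# The Minimax Regret of Online PCA with Matrix–Vector Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for online principal component analysis never read the gain matrix. They see only its product with the subspace they have just played. Recent work shows that one matrix–vector product per round is nearly as good as the whole matrix when the gains are fixed in advance. We determine what such feedback is worth when the gains can react to the learner. Suppose that the learner plays $k$-dimensional subspaces of $\mathbb R^d$ and receives $m\ge k$ products per round, that the gain matrices have rank at most $r\ge m$, and that the adversary sees the learner's actions with a lag of $\tau$ rounds. We show that the minimax regret over $T$ rounds is $k\min\{T/\sqrt\tau,\sqrt{rT/m}\}$ up to a factor $\log^2(dT)$. For a single eigenvector, full-rank gains and a fully adaptive adversary, it is $\Theta(\min\{T,\sqrt{dT}\})$. The upper bound avoids polynomial dependence on $d$ by switching, at each spectral scale, between an unbiased estimator and an optimistic one. The lower bound uses an adversary that simulates the learner in private and withdraws the reward from the directions that the simulation discovers.

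## 1 Introduction

Online principal component analysis (PCA) is the matrix counterpart of prediction with expert advice. In each of $T$ rounds, a learner picks a matrix $X_t\in\mathbb R^{d\times k}$ with orthonormal columns, an adversary picks a gain matrix $0\preceq G_t\preceq I$, and the learner earns $\operatorname{tr}(X_t^\top G_tX_t)$. The regret compares the total gain with that of the best fixed subspace.

Two feedback models are well understood. If the learner sees $G_t$, the minimax regret is of order $k\sqrt{T\log(d/k)}$ for $k\le d/2$ [16, 21]. If it sees only its gain, we have the bandit PCA problem of Kotłowski and Neu [15]. For $k=1$ and gains of rank $r$, Blanchard, Ostrovskii and Saha [4] showed that its minimax regret is $r\sqrt{dT}$ up to logarithms. Both results allow the adversary to adapt to the learner's past actions.

Between these models lies the feedback $G_tX_t$, which is half the gradient of the gain. It is all that Oja's algorithm [17] and the block power method use. Garber [10, 11] asked whether such first-order methods can guarantee small regret on adversarial sequences. For sequences fixed in advance, this has recently been answered. Oja's algorithm with a fixed step size can suffer linear regret [22], while a randomized method attains $O(\sqrt{T\log d\log T})$ with one product per round [23].

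To our knowledge, the minimax regret under first-order feedback has remained open when the adversary is not oblivious. For $k=1$ and full-rank gains, the two neighbouring models only place it between $\sqrt{T\log d}$ and $\tilde O(d^{3/2}\sqrt T)$. They do not say whether the dimension must enter polynomially, whether low rank or additional products help, or how much adaptivity the adversary needs.

### 1.1 Contributions

Theorem 1 answers these questions with one formula, up to logarithmic factors. Its proof has three parts.

In Section 3 we give a policy with regret $\tilde O(k\sqrt{rT/m})$ against every adaptive adversary. The bound has no additive term polynomial in $d$, so it is meaningful when $T\ll d$. For full-rank gains, a simpler policy has regret at most $7\sqrt{kdT}$.

In Section 4 we obtain regret $\tilde O(kT/\sqrt\tau)$ against an adversary with lag $\tau$ by restarting a policy designed for oblivious sequences.

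In Section 5 we prove a lower bound that matches the smaller of the two for all values of the parameters. It holds even if the additional products within a round are chosen sequentially. In particular, an adversary that consults the learner's history only about $r/m$ times is nearly as strong as one that does so in every round.

### 1.2 Additional related works

Allen-Zhu and Li [1] and Carmon et al. [6] implement full-information methods through products with the *cumulative* gain matrix. Such products are unavailable here, since $G_t$ can be queried only during round $t$. Our rates resemble those for semi-bandits [3], bandits with sparse gains [5] and bandits with extra observations [18].

First-order feedback is an instance of linear partial monitoring. Proposition 1 uses the least-squares estimator for vector-valued observations of Di Gennaro, Eldowa and Cesa-Bianchi [9], together with the square-root regularizer of [2]. Grouping the eigenspaces of a mirror descent iterate by magnitude appears in [4]. The lower bound of that paper also uses an adaptive adversary to keep a rewarding subspace hidden.

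The near-optimality of one product per round on oblivious sequences is due to [23]. We need a version for every $k$ in which the products are taken exactly at the played frame, so Section 4 includes a proof. It uses the complex interpolation argument behind the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [20].

Simchowitz, El Alaoui and Recht [19] showed that the information about a planted spike grows at most geometrically under matrix–vector queries. Our adversary repeatedly resets this growth. The entropy accounting that controls the resets is an analogue of density-restoring partitions in communication complexity and cryptography [7, 12].

## 2 Preliminaries

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A *frame* is a $d\times k$ matrix with orthonormal columns, and all projectors are orthogonal. The convex hull of the rank-$k$ projectors is
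$$\mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q=k\}.$$
The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Problem setting

Fix integers $1\le k\le m\le r\le d$ with $2k\le d$, and $1\le\tau\le T$. Let $\mathcal G_r$ be the set of real symmetric $d\times d$ matrices with $0\preceq G\preceq I$ and rank at most $r$. Round $t$ proceeds as follows.

1. The adversary secretly picks $G_t\in\mathcal G_r$.
2. The learner picks a real frame $X_t$ and observes $G_tX_t$. It earns $\langle P_t,G_t\rangle$, where $P_t=X_tX_t^\top$.
3. The learner may query $m-k$ further vectors $z$, one after another, and observes $G_tz$ for each.

The *transcript* lists all plays, queries and answers. A policy is a sequence of probability kernels that choose the next play or query given the transcript. Learners with private random state are included, after integrating out that state. An adversary has *lag $\tau$* if $G_t$ is a measurable function of the transcript of rounds $1,\dots,t-\tau$. Thus $\tau=1$ is fully adaptive and $\tau=T$ is oblivious.

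As in [15], the regret is
$$R_T=\max_P\ \mathbb E\sum_{t=1}^T\langle P-P_t,G_t\rangle ,$$
where $P$ ranges over rank-$k$ projectors. The minimax regret $R_T^*$ is the infimum over policies of the supremum of $R_T$ over adversaries with lag $\tau$.

### 2.2 The minimax rate

**Theorem 1.** *For all parameters as above,*
$$c\,\rho\ \le\ R_T^*\ \le\ C\rho\log^2(dT),\qquad\text{where}\qquad \rho=k\min\Big\{\frac{T}{\sqrt\tau},\ \sqrt{\frac{rT}{m}}\Big\}.$$

The upper bound follows from Theorems 2 and 3. The lower bound follows from Theorem 4 and the inequality $\log(1+x)\ge\min\{1,x\}\log 2$.

### 2.3 Examples

**One eigenvector.** Let $k=m=\tau=1$ and $r=d$. Proposition 1 and Theorem 4 give $R_T^*=\Theta(\min\{T,\sqrt{dT}\})$. This is the rate of a $d$-armed bandit.

**Full-rank gains.** Let $m=k$ and $r=d$. Our bounds match up to constants in two ranges of the lag:
$$R_T^*=\Theta\big(\sqrt{kdT}\big)\ \text{ if }\tau\le\frac{kT}{d},\qquad R_T^*=\Theta\Big(kT\min\Big\{1,\sqrt{\tfrac{\log(d/k)}{\tau}}\Big\}\Big)\ \text{ if }\tau\ge T\sqrt{k/d}.$$

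**Low-rank gains.** For $k=m=\tau=1$ and $T\ge r$, the rate is $\sqrt{rT}$ up to logarithms. Under bandit feedback it is $\min\{T,r\sqrt{dT}\}$.

**Additional products.** For $\tau=1$ and $T\ge r$, reaching the full-information rate up to logarithms requires $\tilde\Omega(r)$ products per round. Since $r$ generic products determine $G_t$, the learner must essentially read the whole matrix.

## 3 Mirror Descent with Matrix–Vector Feedback

The policies of this section work for every lag. Proofs are in Appendix B.

Let $Q\in\mathcal Q$ have eigenvalues $q_i>0$. Suppose that we play a random projector $P$ that has mean $Q$ and is diagonal in an eigenbasis of $Q$. The least-squares estimator solves $Q\hat G+\hat GQ=PG+GP$. In that basis,
$$\hat G_{ij}=\frac{P_{ii}+P_{jj}}{q_i+q_j}\,G_{ij}.\tag{1}$$
It is unbiased and can be computed from $GP$. This suffices for full-rank gains.

**Proposition 1.** *There is a policy that makes no additional queries and satisfies $R_T\le7\sqrt{kdT}$.*

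Sampling eigenvectors does not exploit low rank when $T\ll d$. If the gains are diagonal in the learner's basis, it faces a $d$-armed bandit and may never meet the one rewarding coordinate. Random directions avoid this problem. However, the unbiased estimator built from one random direction in a $D$-dimensional space has norm about $\sqrt{rD}$, which is too large for a mirror descent step when $D$ is large. In that case we estimate an upper bound on the gain instead, in the spirit of $2G\preceq\epsilon I+G^2/\epsilon$. The matrix $G^2$ has an estimator whose norm does not grow with $D$. The resulting bias is affordable exactly when the unbiased estimator is too large.

**Parameters.** Let $s=k$ if $m<2k$, and $s=m-k$ otherwise. Then $\max\{k,m/2\}\le s\le r$. Set
$$\delta=\frac1{dT},\qquad \Lambda=2\log_2(dT)+2,\qquad K=8\log(6d^2T^2),\qquad \eta=\frac1{4\Lambda}\sqrt{\frac{s}{rT}},$$
and let $\mathcal Q_\delta=\{Q\in\mathcal Q:\delta I\preceq Q\preceq(1-\delta)I\}$.

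**Levels.** Given $Q\in\mathcal Q_\delta$, group its eigenvalues $q$ by the value of $\lfloor\log_2\frac q{1-q}\rfloor$. There are at most $\Lambda$ nonempty groups. Let $V_1,V_2,\dots$ be their spectral projectors, in decreasing order of eigenvalue. Define
$$d_\ell=\operatorname{tr}V_\ell,\qquad w_\ell=\langle Q,V_\ell\rangle,\qquad \bar Q=\sum_\ell\frac{w_\ell}{d_\ell}V_\ell,\qquad L_\ell=\tfrac12V_\ell+\sum_{j>\ell}V_j .$$
Within a level, both $q$ and $1-q$ vary by a factor of at most two. Hence $2Q-\bar Q\in\mathcal Q$. We also have
$$G=\sum_\ell(L_\ell GV_\ell+V_\ell GL_\ell),\qquad \max\big\{\|L_\ell QL_\ell\|,\|V_\ell QV_\ell\|\big\}\le\frac{2w_\ell}{d_\ell}.\tag{2}$$
This decomposition assigns each block of $G$ to the heavier of its two levels.

**Sampling.** Let $\mu_\ell=\min\{d_\ell,sw_\ell/k\}$. Draw integers $J_\ell$ with means $\mu_\ell$ by systematic sampling (Lemma 5). Let $W_\ell\preceq V_\ell$ be a uniformly random projector of rank $J_\ell$, and let $\xi\in\{0,1\}$ be an independent fair coin.

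- If $m<2k$, then $\mu_\ell=w_\ell$, so $\sum_\ell W_\ell$ has rank $k$ and mean $\bar Q$. Play it when $\xi=1$. When $\xi=0$, play a random rank-$k$ projector with mean $2Q-\bar Q$.
- If $m\ge2k$, play a random rank-$k$ projector with mean $Q$. Spend the additional queries on bases of the ranges of the $W_\ell$.

In both cases the play has mean $Q$, and every $GW_\ell$ is known when $\xi=1$.

**Estimation.** Let $S_\ell=2\xi(d_\ell/\mu_\ell)W_\ell$, so that $\mathbb ES_\ell=V_\ell$. Let $\epsilon_\ell=4K\Lambda\eta r/\mu_\ell$ and $\bar\epsilon=1/(2\eta\Lambda)$. Call level $\ell$ *linear* if $\mu_\ell=d_\ell$ or $\epsilon_\ell^2d_\ell\le Kr$, and *quadratic* otherwise. Set
$$\hat G_\ell=\begin{cases}L_\ell GS_\ell+S_\ell GL_\ell&\text{if }\ell\text{ is linear},\\[2pt] \min\{\epsilon_\ell,\bar\epsilon\}\,V_\ell+\epsilon_\ell^{-1}L_\ell GS_\ell GL_\ell&\text{if }\ell\text{ is quadratic}.\end{cases}$$
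Let $\mathcal A$ be the observable event that $\xi\,d_\ell\|GW_\ell\|^2\le Kr$ for all $\ell$. Finally, put $H=\eta\,\mathbf 1_{\mathcal A}\sum_\ell\hat G_\ell$.

**Lemma 1.** *For every $Q\in\mathcal Q_\delta$, $G\in\mathcal G_r$ and $P\in\mathcal Q$, we have $\|H\|\le1$ and*
$$\eta\langle P-Q,G\rangle\le\mathbb E\big[\langle P-Q,H\rangle-\operatorname{tr}(QH^2)\big]+17K\Lambda^2\eta^2\frac{kr}{s}+\frac{2k}{T}.$$

The expectation on the right is the quantity that telescopes under entropic mirror descent.

> **Algorithm 1.** Set $Q_1=(k/d)I$. In round $t$:
> 1. Sample and play as above with $Q=Q_t$, and form $H_t$.
> 2. Let $Q_{t+1}$ be the relative entropy projection of $\exp(\log Q_t+H_t)$ onto $\mathcal Q_\delta$.

**Theorem 2.** *Against every adversary, Algorithm 1 satisfies $R_T\le Ck\sqrt{rT/m}\,\log^2(dT)$.*

The proof uses the rank only through $\|G_t\|_F^2\le r$. The theorem therefore also covers gains $0\preceq G_t\preceq I$ with trace at most $r$.

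## 4 Slow Adversaries

Split the rounds into blocks of length $\tau$. Against an adversary with lag $\tau$, all gains of a block are determined before the block starts. It is therefore enough to run a fresh policy for oblivious sequences in each block.

We use a version of Oja's iteration with a random complex step size. Its state is a complex frame, whereas the learner must play and query a real one. The next lemma connects the two. Proofs are in Appendix C.

**Lemma 2.** *Every $k$-dimensional subspace of $\mathbb C^d$ has an orthonormal basis $Z$ and a map $\zeta\mapsto\tilde Z(\zeta)\in\mathbb C^{d\times k}$, holomorphic near the closed unit disc, with the following properties.*

1. *$\tilde Z(0)=Z$.*
2. *For $|\zeta|=1$, we have $\tilde Z(\zeta)=X(\zeta)E(\zeta)$, where $X(\zeta)$ is a real frame and $E(\zeta)$ is diagonal with $\|E(\zeta)\|^2\le3$.*
3. *For $\zeta$ uniform on the unit circle, $\mathbb E\,X(\zeta)X(\zeta)^\top=\operatorname{Re}(ZZ^*)$.*

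> **Algorithm 2.** Let $\Lambda_0=\log(e^2d/k)$ and $\eta=\min\{1,2\sqrt{\Lambda_0/\tau}\}$. At the start of each block, draw a uniformly random $k$-dimensional subspace of $\mathbb C^d$. Independently draw $y\in\mathbb R$ with density $\beta_0(y)=\frac{\pi}{2(1+\cosh\pi y)}$, and set $\nu=(e^{\eta(1+iy)}-1)/8$. In round $t$:
> 1. Apply Lemma 2 to the current subspace, obtaining $Z_t$ and $\tilde Z_t$. Draw $\zeta_t$ uniformly on the circle and play $X(\zeta_t)$.
> 2. Move to the column space of $Z_t'=Z_t+\nu\,G_t\tilde Z_t(\zeta_t)$.

The update needs only the observed product $G_tX(\zeta_t)$.

**Theorem 3.** *Against every adversary with lag $\tau$, Algorithm 2 satisfies $R_T\le8kT\sqrt{\log(e^2d/k)/\tau}$.*

## 5 The Lower Bound

**Theorem 4.** *For all parameters as in Section 2.1,*
$$R_T^*\ge c\,kT\min\bigg\{1,\ \sqrt{\frac1\tau\log\Big(1+\frac{r\tau}{mT}\Big)}\bigg\}.$$

We describe the construction here and complete the proof in Appendix D. The adversary works in the first $n=r$ coordinates, and all $n\times n$ matrices are padded with zeros.

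Let $N$ be a random symmetric $n\times n$ matrix with density proportional to $e^{-n\|N\|_F^2/4}$. For a symmetric *signal* $\Delta$, define
$$G(\Delta)=\tfrac12I_n+\tfrac18(N+\Delta)\,\mathbf 1\{\|N+\Delta\|\le4\}\ \in\ \mathcal G_r .$$
For long horizons the truncation will be active in some rounds. The next lemma shows that its effect is proportional to the signal, so it costs no factor of $\log T$.

**Lemma 3.** *There are universal constants $c_0\ge1$ and $n_0$ such that the following hold for $n\ge n_0$ and $\|\Delta\|\le1/2$.*

1. *$\|8\,\mathbb EG(\Delta)-4I_n-\Delta\|_F\le\|\Delta\|_F/200$.*
2. *Let a randomized procedure make $m$ adaptive matrix–vector queries to $G(\Delta)$. Let $\mathbb P_\Delta$ be the law of its transcript, and let $W$ project onto the span of its queries, restricted to $\mathbb R^n$. Then*
$$\mathrm{KL}(\mathbb P_\Delta\,\|\,\mathbb P_0)\le\tfrac n2\,\mathbb E_\Delta\|\Delta W\|_F^2+c_0\|\Delta\|_F^2 .$$

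The adversary draws $\Gamma\in\mathbb R^{n\times k}$ with independent standard Gaussian entries. The comparator will be the projector onto the column space of $\Gamma$. The adversary also maintains a projector $\Pi$, initially $I_n$, and uses the signal
$$\Delta=\frac{\varepsilon}{2n}\,\Pi\Gamma\Gamma^\top\Pi\ \mathbf 1_{\mathcal E},\qquad \mathcal E=\big\{\tfrac n2I_k\preceq\Gamma^\top\Gamma\preceq2nI_k\big\}.\tag{3}$$
Directions removed from $\Pi$ carry no signal, so knowing $\Gamma$ along them is of no use to the learner.

A *state* is a random element $\Sigma$, jointly distributed with $\Gamma$, that records the real transcript so far, the projector $\Pi$, the matrix $(I_n-\Pi)\Gamma$, and possibly more. Let $\gamma_\Pi$ be the standard Gaussian measure on the $n\times k$ matrices whose columns lie in the range of $\Pi$. The *deficit* of the state is
$$\mathcal D(\Sigma)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\Pi\Gamma\mid\Sigma)\,\big\|\,\gamma_\Pi\big)\ \ge0 .$$

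**Lemma 4.** *Let $\Sigma$ be a state with finite deficit.*

1. *Appending an observation $O$ to $\Sigma$ increases the deficit by $I(\Gamma;O\mid\Sigma)$.*
2. *Let $V\preceq\Pi$ be a projector of rank at most $m$ that is determined by $\Sigma$. Recording $V\Gamma$ and replacing $\Pi$ with $\Pi-V$ decreases the deficit by at least $\frac14\mathbb E\|V\Gamma\|_F^2-mk$.*

The adversary alternates between $\tau$ rounds with signal and $\tau$ rounds with zero gain, which allow it to catch up with the transcript. Before each stretch with signal, it checks whether the learner's coming queries would align with $\Gamma$ much better than the information gained during that stretch could explain. If so, it simulates the learner in private and removes the simulated queries from $\Pi$.

By Lemma 4, each removal lowers the deficit by a constant fraction of the mass of $\Gamma$ that it removes. Once no removal is called for, the real stretch raises the deficit only a little. Since the deficit is nonnegative, most of $\Gamma$ is never removed. The comparator therefore keeps its advantage while the learner fails to find it.

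## 6 Limitations and Future Work

Theorem 1 leaves a factor of $\log^2(dT)$, which we removed only in the full-rank cases of Section 2.3. The upper bounds concern the regret against a fixed comparator in expectation, and we have not proved high-probability versions. The learner uses $r$ and $\tau$ to choose and tune its policy. We also did not treat $r<k$ or $k>d/2$. Finally, Algorithm 1 stores a $d\times d$ matrix and diagonalizes it in every round. Its guarantee concerns feedback rather than computation.

## A Auxiliary Results

**Lemma 5** (systematic sampling). *Let $\mu_1,\mu_2,\ldots\ge0$ have sum at most an integer $s$. There are random integers $J_\ell\in\{\lfloor\mu_\ell\rfloor,\lceil\mu_\ell\rceil\}$ with $\mathbb EJ_\ell=\mu_\ell$ and $\sum_\ell J_\ell\le s$. Equality holds if $\sum_\ell\mu_\ell=s$.*

*Proof.* Lay half-open intervals of lengths $\mu_\ell$ end to end. Count the points of $u+\mathbb Z$ in each, with $u$ uniform on $[0,1]$. ∎

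Applied to the eigenvalues of $Q\in\mathcal Q$, the lemma gives a random rank-$k$ projector that has mean $Q$ and is diagonal in an eigenbasis of $Q$.

**Lemma 6** (mirror descent). *Let $F$ be strictly convex and differentiable on the positive definite cone, with Bregman divergence $B_F$. Let $\mathcal K$ be a compact convex subset of that cone. Suppose that $\nabla F(\tilde Q)=\nabla F(Q)+H$, and let $Q^+$ minimize $B_F(\cdot,\tilde Q)$ over $\mathcal K$. Then for all $P\in\mathcal K$,*
$$\langle P-Q,H\rangle\le B_F(P,Q)-B_F(P,Q^+)+B_F(Q,\tilde Q).$$

*Proof.* The left side equals $B_F(P,Q)-B_F(P,\tilde Q)+B_F(Q,\tilde Q)$. The generalized Pythagorean inequality gives $B_F(P,\tilde Q)\ge B_F(P,Q^+)$. ∎

**Lemma 7.** *Let $\|G\|\le1$ and $\|G\|_F^2\le r$. Let $W$ be a uniformly random projector of rank $J\le r$ inside a subspace of dimension $D$. Then $\mathbb E\exp(D\|GW\|^2/8)\le2e^r$.*

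*Proof.* Realize $W$ as the projector onto the span of $J$ independent standard Gaussian vectors in the subspace, collected in a matrix $\Omega$. Rotation invariance and a comparison of traces give $\mathbb E[\Omega\Omega^\top\mid W]=DW$. The map $A\mapsto\exp(\|GAG^\top\|/8)$ is convex. By Jensen's inequality, it suffices to bound $\mathbb E\exp(\|G\Omega\|^2/8)$.

The Chevet–Gordon bound [13, Proposition 10.1] gives $\mathbb E\|G\Omega\|\le\|G\|_F+\sqrt J\|G\|\le2\sqrt r$. By Gaussian concentration, $u=(\|G\Omega\|-2\sqrt r)_+$ satisfies $\mathbb P(u>t)\le e^{-t^2/2}$. Hence $\mathbb Ee^{u^2/4}\le2$. The claim follows from $\|G\Omega\|^2/8\le r+u^2/4$. ∎

**Lemma 8.** *Let $f$ be entire and bounded on the strip $0\le\operatorname{Re}\lambda\le1$. If $f(0)=1$ and $|f|\le1$ on the imaginary axis, then*
$$\operatorname{Re}f'(0)\le\int\beta_0(y)\log|f(1+iy)|\,dy .$$

*Proof.* For $\theta\in(0,1)$, let $\beta_\theta(y)=\frac{\sin\pi\theta}{2\theta(\cosh\pi y+\cos\pi\theta)}$. Hirschman's inequality [14, 20] states that
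$$\log|f(\theta)|\le\int\big[(1-\theta)\beta_{1-\theta}(y)\log|f(iy)|+\theta\beta_\theta(y)\log|f(1+iy)|\big]\,dy .$$
Drop the first term, which is nonpositive. Then divide by $\theta$ and let $\theta\downarrow0$. The reverse Fatou lemma applies because $\log|f|$ is bounded above and $\beta_\theta\le2\beta_0$ for $\theta\le1/2$. ∎

**Lemma 9.** *Let $a$ and $b$ be the probabilities of one event under $\mathcal N(v,I)$ and $\mathcal N(0,I)$. Their binary relative entropy satisfies $\mathrm{kl}(a\|b)\le C\|v\|^2(\sqrt a+\sqrt b)$.*

*Proof.* If $a\in\{0,1\}$, then $b=a$ and there is nothing to prove. Otherwise, let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The Neyman–Pearson lemma gives $|\Phi^{-1}(a)-\Phi^{-1}(b)|\le\|v\|$.

The function $g(\theta)=\mathrm{kl}(a\|\Phi(\theta))$ and its derivative vanish at $\Phi^{-1}(a)$. Moreover,
$$g''(\theta)=a\,\kappa(-\theta)+(1-a)\,\kappa(\theta),\qquad\text{where } \kappa(\theta)=h(\theta)\big(h(\theta)-\theta\big)\in[0,1]\text{ and } h=\frac{\varphi}{1-\Phi}.$$
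For $\theta\le0$ we have $\kappa(\theta)\le2\varphi(\theta)(1+|\theta|)$ and $\Phi(\theta)\ge\varphi(\theta)/(1+|\theta|)$. Hence $\kappa\le C\sqrt\Phi$ there. For $\theta\ge0$ the same bound follows from $\kappa\le1$. Thus $g''\le a+C\sqrt{\max\{a,b\}}$ between $\Phi^{-1}(a)$ and $\Phi^{-1}(b)$, and Taylor's theorem concludes. ∎

## B Proofs of Section 3

**Proof of Proposition 1.** If $T<d/k$, every policy has regret at most $kT\le\sqrt{kdT}$. Assume that $T\ge d/k$.

Run mirror descent from $Q_1=(k/d)I$ with $F(Q)=-2\operatorname{tr}Q^{1/2}$ on $\mathcal K=\{Q\in\mathcal Q:Q\succeq I/T\}$. Use $H=\eta\hat G$, where $\hat G$ is given by (1) and $\eta=1/(2\sqrt T)$.

Fix a round and let $A=\eta\,Q^{1/4}\hat GQ^{1/4}$. In the eigenbasis of $Q$, this is the entrywise product of $\eta(PG+GP)$ with the matrix of entries $(q_iq_j)^{1/4}/(q_i+q_j)$. The latter is a rescaled Cauchy matrix, so it is positive semidefinite. Its diagonal entries are at most $\sqrt T/2$. Schur's bound on entrywise products gives $\|A\|\le2\eta\cdot\sqrt T/2=1/2$.

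Thus $\tilde Q=(Q^{-1/2}-\eta\hat G)^{-2}$ is well defined, and
$$B_F(Q,\tilde Q)=\operatorname{tr}\big(Q^{1/2}[(I-A)^{-1}-I-A]\big)\le2\operatorname{tr}(Q^{1/2}A^2)=2\eta^2\sum_{i,j}q_i\sqrt{q_j}\,\hat G_{ij}^2 .$$
We have $\mathbb E\hat G_{ij}^2\le2G_{ij}^2/(q_i+q_j)$ and $\sum_iG_{ij}^2\le1$. The conditional expectation of the display is therefore at most $4\eta^2\sum_j\sqrt{q_j}\le4\eta^2\sqrt{kd}$.

Given a comparator $P^\star$, let $P'=(1-\gamma)P^\star+\gamma Q_1\in\mathcal K$ with $\gamma=d/(kT)$. Replacing $P^\star$ with $P'$ costs at most $\gamma kT=d\le\sqrt{kdT}$. Also, $B_F(P',Q_1)=F(P')-F(Q_1)\le2\sqrt{kd}$. Lemma 6 and unbiasedness give
$$R_T\le\sqrt{kdT}+\frac{2\sqrt{kd}}{\eta}+4\eta T\sqrt{kd}=7\sqrt{kdT}.\qquad∎$$

**Proof of Lemma 1.** Write $\hat G=\sum_\ell\hat G_\ell$, $\;G_\ell=L_\ell GV_\ell+V_\ell GL_\ell$ and $\kappa=kr/s\ge k$.

*Norms on $\mathcal A$.* We claim that $\|\hat G_\ell\|\le1/(\eta\Lambda)$ on $\mathcal A$, which implies $\|H\|\le1$. There are three cases.

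- If $\mu_\ell=d_\ell$, then $\|\hat G_\ell\|\le2\|S_\ell\|\le4\le1/(\eta\Lambda)$.
- If $\epsilon_\ell^2d_\ell\le Kr$, then $\|\hat G_\ell\|\le2\|GS_\ell\|\le4\sqrt{Krd_\ell}/\mu_\ell\le4Kr/(\mu_\ell\epsilon_\ell)=1/(\eta\Lambda)$.
- If $\ell$ is quadratic, then $\|\hat G_\ell\|\le\bar\epsilon+2Kr/(\mu_\ell\epsilon_\ell)=1/(\eta\Lambda)$.

*Truncation.* There are at most $d$ levels, and $J_\ell\le s\le r$. Lemma 7 and Markov's inequality give $\mathbb P(\mathcal A^c)\le2de^{r-Kr/8}\le1/(dT^2)$.

Since $\mu_\ell\ge w_\ell\ge\delta d_\ell$, a linear level always satisfies $\eta\|\hat G_\ell\|\le4\eta dT\le dT/\Lambda$. A quadratic level always satisfies $\eta\|\hat G_\ell\|\le\frac1{2\Lambda}+\frac{d_\ell}{2K\Lambda r}\le d/\Lambda$. Hence $\|\eta\hat G\|\le dT$, and
$$\|\mathbb EH-\eta\,\mathbb E\hat G\|\le1/T.\tag{4}$$

*Optimism.* A linear level has $\mathbb E\hat G_\ell=G_\ell$. For any $\epsilon>0$, expanding $(\epsilon V_\ell-L_\ell GV_\ell)(\epsilon V_\ell-L_\ell GV_\ell)^\top\succeq0$ gives
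$$G_\ell\preceq\epsilon V_\ell+\epsilon^{-1}L_\ell GV_\ell GL_\ell .$$
For a quadratic level with $\epsilon_\ell\le\bar\epsilon$, the choice $\epsilon=\epsilon_\ell$ gives $G_\ell\preceq\mathbb E\hat G_\ell$. If $\epsilon_\ell>\bar\epsilon$, the choice $\epsilon=\bar\epsilon$ gives $G_\ell\preceq\mathbb E\hat G_\ell+I/\bar\epsilon$. Thus $\mathbb E\hat G\succeq G-2\eta\Lambda^2I$. With (4),
$$\mathbb E\langle P,H\rangle\ge\eta\langle P,G\rangle-2\eta^2\Lambda^2k-k/T.\tag{5}$$

*Cost of optimism.* A quadratic level has $w_\ell/\mu_\ell=k/s$ and $r<\epsilon_\ell^2d_\ell/K$. By (2),
$$\mathbb E\langle Q,\hat G_\ell\rangle\le\epsilon_\ell w_\ell+\frac{2w_\ell\,r}{d_\ell\,\epsilon_\ell}\le2\epsilon_\ell w_\ell=8K\Lambda\eta\kappa.\tag{6}$$
Moreover, $\langle Q,G_\ell\rangle=\langle Q,V_\ell GV_\ell\rangle\ge0$ for every level. Summing over levels and using (4),
$$\mathbb E\langle Q,H\rangle\le\eta\langle Q,G\rangle+8K\Lambda^2\eta^2\kappa+k/T.\tag{7}$$

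*Second moment.* We have $\hat G^2\preceq\Lambda\sum_\ell\hat G_\ell^2$. For a quadratic level, $\hat G_\ell\succeq0$. Hence $\eta\Lambda\hat G_\ell^2\preceq\hat G_\ell$ on $\mathcal A$, and (6) applies.

For a linear level, use $(A+A^\top)^2\preceq2(AA^\top+A^\top A)$ with $A=L_\ell GS_\ell$. By (2) and the identity $\mathbb ES_\ell^2=2(d_\ell/\mu_\ell)V_\ell$,
$$\mathbb E\operatorname{tr}(Q\hat G_\ell^2)\le\frac{8w_\ell}{d_\ell}\,\mathbb E\|GS_\ell\|_F^2=\frac{16w_\ell}{\mu_\ell}\|GV_\ell\|_F^2\le\frac{16k}s\|GV_\ell\|_F^2+16w_\ell .$$
The last term covers the case $\mu_\ell=d_\ell$, using $\|GV_\ell\|_F^2\le d_\ell$. These bounds sum to at most $32\kappa$. Therefore
$$\mathbb E\operatorname{tr}(QH^2)\le\eta^2\kappa\,(8K\Lambda^2+32\Lambda).\tag{8}$$
Combine (5), (7) and (8). Since $\Lambda\ge4$ and $K\ge25$, we have $32\Lambda+2\Lambda^2\le K\Lambda^2$, which gives the stated constant. ∎

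**Proof of Theorem 2.** Apply Lemma 6 with $F(Q)=\operatorname{tr}(Q\log Q-Q)$ and $\mathcal K=\mathcal Q_\delta$. The Golden–Thompson inequality and $\|H\|\le1$ give
$$B_F(Q,\tilde Q)=\operatorname{tr}e^{\log Q+H}-\operatorname{tr}Q-\langle Q,H\rangle\le\operatorname{tr}\big(Q(e^H-I-H)\big)\le\operatorname{tr}(QH^2).$$
Given a comparator $P^\star$, let $P'=(1-1/T)P^\star+Q_1/T\in\mathcal Q_\delta$. Replacing $P^\star$ with $P'$ costs at most $k$. By convexity, $B_F(P',Q_1)\le k\log(d/k)$.

The matrices $Q_t$ and $G_t$ are determined by the past, and $P_t$ has conditional mean $Q_t$. Apply Lemma 1 conditionally in each round and sum. This gives
$$R_T\le k+\frac{k\log(d/k)+2k}{\eta}+17K\Lambda^2\eta T\,\frac{kr}{s}\le k+k\Lambda\big(4\log(e^2d/k)+5K\big)\sqrt{rT/s}.$$
The theorem follows because $s\ge m/2$. ∎

## C Proofs of Section 4

**Proof of Lemma 2.** By Takagi's factorization, we can choose the orthonormal basis so that $Z^\top Z=\operatorname{diag}(\rho_1,\dots,\rho_k)$ with $\rho_j\in[0,1]$. Write $Z=A+iB$. Comparing $Z^\top Z$ with $Z^*Z=I$ gives
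$$A^\top B=0,\qquad A^\top A=\operatorname{diag}\Big(\frac{1+\rho_j}2\Big),\qquad B^\top B=\operatorname{diag}\Big(\frac{1-\rho_j}2\Big).$$
Different columns therefore involve mutually orthogonal real subspaces, and we can treat them separately. A real column is kept constant.

Any other column has the form $au+ibv$, where $u,v$ are real and orthonormal, $a\ge b>0$, and $a^2+b^2=1$. Let
$$h=\sqrt{2+a^2-b^2},\qquad \alpha=\frac{a-b}h,\qquad \beta=\frac{a+b}h .$$
Then $0\le\alpha<\beta\le1$ and $h^2\le3$. With $M_\sigma(\zeta)=\frac{\zeta+\sigma}{1+\sigma\zeta}$ and $M_1\equiv1$, define the column of $\tilde Z$ as
$$\tfrac h2\big[(M_\alpha+M_\beta)\,u+i(M_\beta-M_\alpha)\,v\big].$$
At $\zeta=0$ it equals $au+ibv$. On the unit circle, write $M_\alpha=e^{i(\phi+\theta)}$ and $M_\beta=e^{i(\phi-\theta)}$. The column becomes $he^{i\phi}x$, where $x=u\cos\theta+v\sin\theta$ is a real unit vector. This proves the first two properties.

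Since $M_\sigma=\sigma+(1-\sigma^2)\sum_{j\ge1}(-\sigma)^{j-1}\zeta^j$, Parseval's identity gives
$$\mathbb Ee^{2i\theta}=\mathbb E\,M_\alpha\overline{M_\beta}=\alpha\beta+\frac{(1-\alpha^2)(1-\beta^2)}{1-\alpha\beta}=1-\frac{(\beta-\alpha)^2}{1-\alpha\beta}=a^2-b^2 .$$
Hence $\mathbb Exx^\top=a^2uu^\top+b^2vv^\top$, which proves the third property. ∎

**Proof of Theorem 3.** Condition on everything before a block. Its gains $G_1,\dots,G_b$, where $b\le\tau$, are then fixed. Let $U$ be a real frame for the comparator, and let $S=\sum_t\langle UU^\top,G_t\rangle\le k\tau$.

Since $\sqrt3|\nu|\le\sqrt3(e+1)/8<1$, the singular values of $Z_t'$ are bounded away from zero and infinity. We bound the logarithm of $v_t=\det(Z_t'^*Z_t')$ from both sides. Let $\mathbb E_t$ denote the average over $\zeta_t$.

*Upper bound.* Let $g_t=\operatorname{tr}(Z_t^*G_tZ_t)=\mathbb E_t\langle P_t,G_t\rangle$. The mean value property gives $\mathbb E_t\tilde Z_t=Z_t$. Since $G_t^2\preceq G_t$, Lemma 2 gives $\mathbb E_t\|G_t\tilde Z_t\|_F^2\le3g_t$. Therefore
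$$\mathbb E_t\log v_t\le\mathbb E_t\|Z_t'\|_F^2-k\le(2\operatorname{Re}\nu+8|\nu|^2)\,g_t=\frac{e^{2\eta}-1}{8}\,g_t.\tag{9}$$

*Lower bound.* Let $B_t=U^\top(I+\nu G_b)\cdots(I+\nu G_t)$, with $B_{b+1}=U^\top$. The function $\det(B_{t+1}Z_t')$ is holomorphic in $\zeta_t$ and equals $\det(B_tZ_t)$ at the origin. The logarithm of its modulus is subharmonic, so
$$\log|\det(B_tZ_t)|^2\le\mathbb E_t\big[\log v_t+\log|\det(B_{t+1}Z_{t+1})|^2\big].$$
Since $|\det(U^\top Z_{b+1})|\le1$, telescoping gives $\mathbb E\sum_t\log v_t\ge\mathbb E\log|\det(B_1Z_1)|^2$.

Write $B_1=(B_1B_1^*)^{1/2}Y^*$ for a complex frame $Y$. Then $|\det(B_1Z_1)|\ge|\det(B_1U)|\,|\det(Y^*Z_1)|$. The frame $Y$ is independent of the initial subspace. Realize that subspace as the column space of a standard complex Gaussian $d\times k$ matrix $\Omega$. Let $\psi$ be the digamma function, which satisfies $\psi(j)\ge\log j-1$. Then
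$$\mathbb E\log|\det(Y^*Z_1)|^2=\mathbb E\log\frac{|\det(Y^*\Omega)|^2}{\det(\Omega^*\Omega)}\ge\sum_{j=1}^k\psi(j)-k\log d\ge-k\Lambda_0 .$$

Now let $\nu(\lambda)=(e^{\eta\lambda}-1)/8$ and
$$f(\lambda)=\det\big(U^\top(I+\nu(\lambda)G_b)\cdots(I+\nu(\lambda)G_1)U\big),$$
so that $\det(B_1U)=f(1+iy)$. For imaginary $\lambda$ and $g\in[0,1]$, we have $|1+\nu g|^2\le1+g(2\operatorname{Re}\nu+8|\nu|^2)=1$. Hence $|f|\le1$ on the imaginary axis. Also, $f(0)=1$ and $f'(0)=\eta S/8$. Lemma 8 yields
$$\mathbb E\sum_t\log v_t\ge\frac{\eta S}4-k\Lambda_0.\tag{10}$$

*Conclusion.* Combine (9) and (10), using $1-\eta\le2\eta/(e^{2\eta}-1)\le1$. The expected gain in the block is at least $(1-\eta)S-4k\Lambda_0/\eta$. If $\eta<1$, the regret of the block is thus at most $4k\sqrt{\tau\Lambda_0}$. If $\eta=1$, then $\tau\le4\Lambda_0$ and the trivial bound $k\tau$ is smaller than this. There are at most $2T/\tau$ blocks. ∎

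## D Proofs of Section 5

We use two standard estimates [8]. First, $\mathbb P(\|N\|>3)\le2e^{-n/4}$. Second, with probability at least $1-2e^{-t^2/2}$, all singular values of $\Gamma$ lie within $\sqrt k+t$ of $\sqrt n$.

**Proof of Lemma 3.** *Part 1.* For $u\in[0,1]$, let $\phi(u)=\mathbb E[(N+u\Delta)\mathbf 1\{\|N+u\Delta\|>4\}]$. We must bound $\|\phi(1)\|_F$. By symmetry, $\phi(0)=0$. Differentiating the Gaussian density gives
$$\phi'(u)=\tfrac n2\,\mathbb E\big[\langle N,\Delta\rangle\,(N+u\Delta)\,\mathbf 1\{\|N+u\Delta\|>4\}\big].$$
The event implies $\|N\|>3$. We also have $\|\Delta\|_F\le\sqrt n$ and $\mathbb E\|N\|_F^4\le Cn^2$. By Cauchy–Schwarz, $\|\phi'(u)\|_F\le Cn^2e^{-n/8}\|\Delta\|_F$. This suffices when $n_0$ is large enough.

*Part 2.* Let $Y=N+\Delta$ and $B=\mathbf 1\{\|Y\|\le4\}$. Consider an ideal experiment that answers all queries with the untruncated matrix $I_n/2+Y/8$ and then reveals $B$. The procedure is extended arbitrarily to answers that it could not otherwise receive.

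The real transcript can be generated from the ideal one without knowing $\Delta$: keep it if $B=1$, and rerun the procedure on $I_n/2$ if $B=0$. By data processing, it suffices to bound the divergence of the ideal experiment.

Let $W'$ project onto the span of the ideal queries, and let $R=I_n-W'$. In the Frobenius inner product, $Y$ is Gaussian with mean $\Delta$ and covariance $2/n$ times the identity. The answers successively reveal orthogonal projections of $Y$, which add up to $Y-RYR$. By the chain rule, they contribute
$$\tfrac n4\,\mathbb E_\Delta\|\Delta-R\Delta R\|_F^2\le\tfrac n2\,\mathbb E_\Delta\|\Delta W'\|_F^2\le\tfrac n2\,\mathbb E_\Delta\|\Delta W\|_F^2+ne^{-n/4}\|\Delta\|_F^2 .$$
The last step uses that $W'=W$ when $B=1$.

Given the queries and answers, $RYR$ is still Gaussian, with mean $R\Delta R$ and unchanged covariance. Let $a$ and $b$ be the conditional probabilities of $B=0$ under the signals $\Delta$ and $0$. By Lemma 9, revealing $B$ contributes at most $Cn\|\Delta\|_F^2\,\mathbb E_\Delta(\sqrt a+\sqrt b)$. Now
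$$\mathbb E_\Delta a=\mathbb P_\Delta(\|Y\|>4),\qquad \mathbb E_\Delta b=\mathbb P_\Delta(\|Y-R\Delta R\|>4).$$
Both are at most $\mathbb P(\|N\|>3)$, because $\|\Delta\|\le1/2$. So this contribution is at most $Cne^{-n/8}\|\Delta\|_F^2$, and the claim follows. ∎

**Proof of Lemma 4.** The first claim is the chain rule for relative entropy, since $\Pi\Gamma$ and $\Gamma$ determine each other given $\Sigma$.

For the second, note that $\gamma_\Pi=\gamma_V\otimes\gamma_{\Pi-V}$. By the chain rule, the deficit decreases by exactly $\mathbb E\,\mathrm{KL}(\operatorname{law}(V\Gamma\mid\Sigma)\,\|\,\gamma_V)$. Under $\gamma_V$, the function $e^{\|\cdot\|_F^2/4}$ has mean $2^{k\operatorname{rank}(V)/2}\le e^{mk}$. The Donsker–Varadhan inequality concludes. ∎

**Proof of Theorem 4.** Fix a policy. We construct an adversary with private randomness, together with a comparator that depends only on that randomness. A lower bound on the expected regret then holds for some fixed realization, which is an adversary in the sense of Section 2.1.

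Let $x=r\tau/(mT)$ and $C_1=\max\{768,n_0\}$. Steps 1 to 4 assume that $x\ge C_1^2$.

*Step 1: parameters.* Set
$$\vartheta=\sqrt x,\qquad \varepsilon^2=\frac1{18c_0}\min\Big\{1,\frac{\log\vartheta}{\tau}\Big\},\qquad M=\Big\lfloor\frac{T+\tau}{2\tau}\Big\rfloor .$$
Then $T/(3\tau)\le M\le T/\tau$, and
$$\frac{Mm\vartheta}{n}\le\frac1\vartheta\le\frac1{C_1}.\tag{11}$$
In particular, $n\ge n_0$ and $n\ge768k$, so $\mathbb P(\mathcal E)\ge3/4$. The signal (3) satisfies $\|\Delta\|\le\varepsilon<1/2$ and $\|\Delta\|_F^2\le\varepsilon^2k$.

The game is divided into $M$ periods. Each consists of $\tau$ *idle* rounds followed by $\tau$ *active* rounds, except that the first has no idle rounds. Rounds left over at the end are idle. In idle rounds, $G_t=0$. In active rounds, $G_t=G(\Delta)$ with fresh noise.

The projector $\Pi$ is fixed during a period. It is computed from the private randomness and the real transcript before that period. Because of the idle rounds, the adversary has lag $\tau$.

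*Step 2: information gained in a period.* Let $\Sigma$ be a state before a period. A *run* from $\Sigma$ is the interaction with the policy over the coming period, started from the real transcript in $\Sigma$ and using the current $\Pi$. The adversary knows the policy and $\Gamma$, so it can sample a run privately. Given $(\Sigma,\Gamma)$, a private run and the real run have the same law.

For $j\le\tau$, let $O_j$ be the transcript of a run up to and including its $j$-th active round. Let $V_j\preceq\Pi$ project onto the span of the vectors $\Pi z$, where $z$ ranges over the played columns and queries of that round. Its rank is at most $m$. Define the deterministic numbers
$$a_j=\mathbb E\|V_j\Gamma\|_F^2\le nk,\qquad b_j=c_0\varepsilon^2\sum_{i\le j}(a_i+k),\qquad b_0=0 .$$

If $W$ is the projector of Lemma 3 for that round, then $\Pi W=V_j\Pi W$. By (3), $\|\Delta W\|_F^2\le\frac{\varepsilon^2}{2n}\|V_j\Gamma\|_F^2$. Compare the run with one that has zero signal, whose law given $\Sigma$ does not depend on $\Gamma$. Mutual information is at most the expected divergence from such a reference law. Lemma 3 and the chain rule over rounds therefore give
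$$I(\Gamma;O_j\mid\Sigma)\le b_j.\tag{12}$$

*Step 3: the adversary.* Call a state *safe* if $a_j\le8(mk+b_j)$ for all $j\le\tau$. This is a property of the joint law of $(\Sigma,\Gamma)$, not of its realization.

If the state is not safe, the adversary takes the first violating $j$ and performs a *removal*. It samples $O_j$ privately and appends it to the state. It then records $V_j\Gamma$ and replaces $\Pi$ with $\Pi-V_j$. By Lemma 4 and (12), the deficit changes by at most
$$b_j+mk-\frac{a_j}4\ <\ -\frac{a_j}8\ <\ -mk.\tag{13}$$
The deficit is finite and nonnegative, so finitely many removals lead to a safe state. The adversary then plays the real period and appends its transcript to the state.

In a safe state, $u_j=mk+b_j$ satisfies $u_j-u_{j-1}\le9c_0\varepsilon^2u_j$. Since $9c_0\varepsilon^2\le1/2$, this gives $u_\tau\le mk\,e^{18c_0\varepsilon^2\tau}\le mk\vartheta$. Thus each real period increases the deficit by at most $mk\vartheta$, and its active rounds satisfy
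$$a_j\le8mk\vartheta.\tag{14}$$

The initial deficit is zero. By (13), the values $a_j$ of all removals sum to at most $8Mmk\vartheta$. The removed projectors are mutually orthogonal. Hence, in every period,
$$\mathbb E\|(I_n-\Pi)\Gamma\|_F^2\le8Mmk\vartheta.\tag{15}$$

*Step 4: the regret.* Let $P$ project onto the column space of $\Gamma$, and consider a real active round $t$. On $\mathcal E$, we have $P\succeq\Gamma\Gamma^\top/(2n)$ and $\|\Gamma\|_F^2\ge nk/2$. Using $y^2\ge nky-n^2k^2/4$ with $y=\|\Pi\Gamma\|_F^2$, we obtain on $\mathcal E$ that
$$\langle P,\Delta\rangle\ge\frac{\varepsilon\|\Gamma^\top\Pi\Gamma\|_F^2}{4n^2}\ge\frac{\varepsilon\|\Pi\Gamma\|_F^4}{4n^2k}\ge\varepsilon\Big(\frac k{16}-\frac{\|(I_n-\Pi)\Gamma\|_F^2}{4n}\Big).$$
By (11) and (15), $\mathbb E\langle P,\Delta\rangle\ge\varepsilon k\,(3/64-2/C_1)$. For the learner, (11) and (14) give
$$\mathbb E\langle P_t,\Delta\rangle\le\frac{\varepsilon a_j}{2n}\le\frac{4\varepsilon k}{C_1}.$$

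The noise of round $t$ is independent of $(P,P_t,\Delta)$. Moreover, $\langle P-P_t,I_n\rangle\ge0$ and $\|P-P_t\|_F\le\sqrt{2k}$. Part 1 of Lemma 3 gives
$$\mathbb E\langle P-P_t,G_t\rangle\ge\frac{\varepsilon k}8\Big(\frac3{64}-\frac6{C_1}-\frac{\sqrt2}{200}\Big)\ge\frac{\varepsilon k}{256}.$$
Idle rounds contribute nothing, and there are $M\tau\ge T/3$ active rounds. Since $\log\vartheta\ge\frac14\log(1+x)$, this proves the theorem when $x\ge C_1^2$.

*Step 5: the remaining parameters.* Suppose that $x<C_1^2$. Since $\log(1+x)\le x$, it suffices to show that $R_T^*\ge ck\sqrt{rT/m}$. Let $\tau'=\lceil C_1^2mT/r\rceil$. Then $\tau\le\tau'\le2C_1^2mT/r$.

If $\tau'\le T$, apply Steps 1 to 4 with $\tau'$ in place of $\tau$. The resulting adversary also has lag $\tau$. It forces regret at least $ckT/\sqrt{\tau'}$, which is of order $k\sqrt{rT/m}$.

If $\tau'>T$, then $r<C_1^2m$, and a bound of order $k\sqrt T$ suffices. Split $2k$ coordinates into $k$ pairs. In each round, let $G_t$ be the diagonal projector that selects one coordinate from each pair, independently and uniformly. It has rank $k\le r$. Every policy earns at most $kT/2$ in expectation. By Khintchine's inequality, choosing the better coordinate of each pair earns at least $kT/2+k\sqrt{T/8}$ in expectation. This completes the proof. ∎
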